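# How Fragile Is the Verification of Machine Unlearning? Tight Bounds for Adversarial Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A model provider can prove that it has unlearned data by publishing a retraining log that a verifier replays. Zhang et al. (2024) showed that a provider who chooses the mini-batches can pass this check with zero error and still approach a stationary point of the loss on the *full* dataset. Their guarantee has an error floor of $p_uGB$. Here $G$ bounds the gradients, $B$ bounds the gradient gap between a deleted sample and its nearest retained neighbor, and $p_u$ is the probability that a batch contains a deleted sample.

We determine the optimal guarantee under their assumptions. If $k$ of $n$ samples are deleted, the optimal floor is $(kB/n)^2$, and we give matching upper and lower bounds for its two companion terms. If the deleted samples are random, a new attack replaces $k$ by $\min\{k,\ 1+d\log(\gamma LT)/\log(n/k)\}$, for $T$ steps of size $\gamma$ on an $L$-smooth loss with $d$ parameters. This is optimal for polynomial horizons, including both logarithms. Deleting a random half of the data therefore constrains a dishonest provider no more than deleting $\tilde O(d)$ worst-case samples. For strongly convex losses, a second attack brings the last iterate optimally close to the original model.

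## 1. Introduction

Data owners may ask a model provider to remove their data from a trained model. The standard remedy is to retrain without that data. To show that it did so, the provider can release a Proof of Retraining (PoRT), which lists every mini-batch and every intermediate model. The verifier checks that the updates are correct and that no deleted sample occurs.

Zhang et al. (2024) showed that this check leaves room for cheating. Their provider draws batches from the full dataset and replaces each deleted sample by its nearest retained neighbor. The resulting PoRT is valid. Their main guarantee (Proposition 4.3 there) bounds the average squared gradient of the full-data loss by

$$
\frac{\Delta}{\gamma T}+\frac{\gamma L}{2}(G^2+p_uB^2)+(1-\gamma L)\,p_uGB,\qquad p_u=1-(1-k/n)^m. \tag{1}
$$

Here $m$ is the batch size and $\Delta$ bounds the decrease of the loss. For $m=128$ and a deletion of 2% of the data, $p_u$ already exceeds $0.92$. Moreover, (1) concerns one attack, while a verifier has to consider all of them. We therefore ask:

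*How well can a provider optimize the full-data loss while producing a valid Proof of Retraining?*

We answer this question up to constant factors. Our attacks choose weights on the retained samples that best reproduce the full gradient. They then turn the weights into batches whose rounding errors do not accumulate. The contributions are as follows.

- **Arbitrary requests.** Up to constants and the trivial cap $G^2$, the optimal replacement for (1) is
$$
\frac{\Delta}{\gamma T}+\frac{k^2B^2}{n^2}+G^2\min\Big\{\frac{\gamma L}{m},\ \frac{\gamma^2L^2\min\{d,n\}}{m^2}\Big\}.
$$
The lower bound holds for every valid PoRT.
- **Random requests.** On every dataset, our attack replaces $k$ by $\min\{k,\,1+d\log(\gamma LT)/\log(n/k)\}$. A non-convex construction shows that this quantity is the right one.
- **Recovery of the original model.** For strongly convex losses, small steps and a random request with $k\le n/2$, the last iterate approaches the original model within a distance of order $\sqrt{kd/n^3}$. This is optimal. Honest retraining ends at a distance of order $\sqrt{k}/n$.

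## 2. Related Works

### 2.1. Verification for Machine Unlearning

Thudi et al. (2022) studied replay of training logs as evidence of unlearning and showed that logs can be forged within a positive tolerance. Weng et al. (2022) and Eisenhofer et al. (2022) remove the tolerance by trusted hardware and cryptography. Baluta et al. (2023), Dixit et al. (2025) and Hui et al. (2026) give obstacles to forging a prescribed trajectory. Those obstacles do not apply here, because our provider really executes the trajectory it reports. Attacks through batch selection go back to Shumailov et al. (2021). The problem and the assumptions we use are due to Zhang et al. (2024).

### 2.2. Mini-batch Selection and Reweighting

Bound (1) can be sharpened with known tools. The biased-SGD analysis of Ajalloeian and Stich (2020), applied to the nearest-neighbor attack, gives

$$
O\big(\Delta/(\gamma T)+k^2B^2/n^2+\gamma LG^2/m\big). \tag{2}
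$$

We take (2) as the baseline and do not claim it. We improve its last term for all requests and its middle term for random requests, and we prove matching lower bounds.

Without deletion, GraB (Lu et al., 2022) obtains noise of order $\gamma^2$ for step sizes $O(1/(nL))$. Cha et al. (2023) prove lower bounds for permutation-based SGD. Our use of windows of length about $1/(\gamma L)$ comes from Koloskova et al. (2024), and Carathéodory reduction of gradients was used by Cosentino et al. (2020). Our sampler is pivotal rounding (Deville and Tillé, 1998; Srinivasan, 2001) with each coin replaced by a randomly shifted rotation. Gölz et al. (2022) give a different cumulative rounding scheme.

Hayakawa (2026) approximates a $d$-dimensional mean within $O(d/N)$ by a convex combination of $N$ random samples. Section 4.3 needs a finite-population estimate of order $\sqrt d/N$, which we derive with the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001). Appendix B uses duality for box-constrained weights, as do Neumayer et al. (2026). Losses that make the iterate react to missing samples also appear in lower bounds for generalization (Amir et al., 2021).

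## 3. Threat Model

The verifier fixes the initialization, the step size, the batch size and the number of SGD steps. It replays the PoRT with zero tolerance. The provider controls only which retained samples enter each batch.

**Adversary's Goal.** The provider wants a valid PoRT whose iterates are nearly stationary for the loss on the full dataset, including the deleted samples.

**Adversary's Knowledge.** The provider knows all the data, the request and the original model. Our lower bounds also allow it unlimited computation.

We consider arbitrary requests and *random requests*. In a random request, the deleted set is a uniformly random $k$-subset of a fixed dataset. We make no claim about backdoor verification.

## 4. Methodology

### 4.1. Preliminary

**Notation.** Sample $i\in[n]$ has a twice continuously differentiable loss $l_i:\mathbb R^d\to\mathbb R$, and $F=\frac1n\sum_i l_i$. The deleted set is $U$ and the retained set is $R$. We write $k=|U|\ge1$, $N=|R|\ge 1$ and $\rho=k/n$. The initialization satisfies $F(w_0)-\inf F\le\Delta$. Except in Section 4.3, we assume that for all $w$:

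- (i) $\|\nabla l_i(w)\|\le G$ for every $i$;
- (ii) every $u\in U$ has a fixed neighbor $\mathcal N(u)\in R$ with $\|\nabla l_u(w)-\nabla l_{\mathcal N(u)}(w)\|\le B$;
- (iii) $\|\nabla^2l_i(w)\|\le L$ for every $i$.

Zhang et al. obtain (ii) with $B=L_xC_D$. There the gradient is $L_x$-Lipschitz in the features, and $C_D$ bounds the distance to the nearest retained sample of the same class. By (i) we may take $B\le2G$, and $B=2G$ makes (ii) vacuous.

Throughout, $0<\gamma\le1/L$, and we put

$$
\alpha=\gamma L,\qquad H=\gamma LT,\qquad r=\min\{d,n\},\qquad V=G^2\min\Big\{\frac{\alpha}{m},\frac{r\alpha^2}{m^2}\Big\}.
$$

For a random vector $X$, let $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

**Proof of Retraining.** Let $\mathcal W=\{\lambda\in\mathbb R_{\ge0}^R:\sum_i\lambda_i=m\}$. A *batch* is an integer vector in $\mathcal W$. As in the analysis of Zhang et al., a sample may occur more than once in a batch. Appendix B treats batches without repetition.

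**Definition 4.1.** A valid PoRT with threshold $\varepsilon=0$ consists of batches $z_1,\dots,z_T$ and the iterates

$$
w_t=w_{t-1}-\frac{\gamma}{m}\sum_{i\in R}z_{t,i}\nabla l_i(w_{t-1}). \tag{3}
$$

The quantity bounded in (1) is

$$
\mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2 .
$$

For a random request, the expectation also covers $U$.

**From weights to batches.** Under independent sampling, the cumulative gradient error grows like $\sqrt t$. The following sampler keeps it bounded.

**Lemma 4.2.** *Let $\lambda\in\mathcal W$ have at most $r+1$ non-integer entries. There are random batches $z_1,z_2,\dots$ with $z_{t,i}\in\{\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil\}$ and $\mathbb Ez_t=\lambda$ such that, for all $t$ and all fixed vectors $g_i$ of norm at most $G$,*

$$
\mathbb E\Big\|\sum_{t'=1}^t\sum_{i\in R}(z_{t',i}-\lambda_i)g_i\Big\|^2\le G^2\min\{r,tm\}.
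$$

### 4.2. First Adversarial Method (Adaptive Weights)

The part of the full gradient that no weighting can reproduce has size

$$
\delta(w)=\min_{\lambda\in\mathcal W}\Big\|\nabla F(w)-\frac1m\sum_{i\in R}\lambda_i\nabla l_i(w)\Big\|. \tag{4}
$$

By Carathéodory's theorem, some minimizer has at most $r+1$ nonzero entries. We call it a *sparse minimizer*. Let $\bar\delta$ be the supremum of $\delta$ on the ball $\|w-w_0\|\le\gamma TG$, which contains all iterates.

> **Algorithm 1: Adversarial retraining with adaptive weights**
>
> **Input:** the data, the request $U$, and $\eta\in(0,1/8]$. **Output:** a PoRT.
>
> 1. Split the $T$ steps into windows of length $\tau=\max\{1,\lfloor\eta/\alpha\rfloor\}$. The last window may be shorter.
> 2. At the start of each window, compute a sparse minimizer $\lambda$ of (4) at the current iterate.
> 3. Draw the window's batches from a fresh run of the sampler of Lemma 4.2. Apply and record (3).

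**Proposition 4.3.** *For every request, Algorithm 1 returns a valid PoRT with $\varepsilon=0$, and*

$$
\mathcal E\le(1+3\eta)\Big(\frac{2\Delta}{\gamma T}+\bar\delta^2+\frac{32}{\eta}V\Big),\qquad \bar\delta\le\rho B.
$$

**Proposition 4.4.** *Let $\rho\le1/2$, $m\le n/16$ and $H\ge16$. There is an instance satisfying (i)–(iii) on which every valid PoRT has*

$$
\mathcal E\ge c\min\Big\{G^2,\ \frac{\Delta}{\gamma T}+\rho^2B^2+V\Big\},
$$

*where $c>0$ is an absolute constant.*

Each window costs $n$ extra gradients and one convex quadratic program. When $d\ge n$, this cost can be avoided. The fixed weights

$$
\lambda_i=\tfrac mn\big(1+|\mathcal N^{-1}(i)|\big) \tag{5}
$$

then give the bound of Proposition 4.3 with $\rho B$ in place of $\bar\delta$, by the same proof.

For random requests, optimizing the weights lowers the floor itself. Define the *effective number of deletions*

$$
k_*(X)=\min\Big\{k,\ 1+\frac{d\log X}{\log(1/\rho)}\Big\}.
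$$

**Proposition 4.5.** *Assume (i), (iii) and $H\ge3$, and let the request be random. There is a random variable $J\le k$ with $\|J\|_{\rm rms}\le5k_*(H)$ such that, whenever the drawn request satisfies (ii),*

$$
\bar\delta\le\frac{JB}{n}+\frac{4G}{H}.
$$

*In particular, if (ii) holds for every request of size $k$, then Algorithm 1 with $\eta=1/8$ has*

$$
\mathcal E=O\Big(\frac{\Delta}{\gamma T}+\frac{k_*(H)^2B^2}{n^2}+V+\frac{G^2}{H^2}\Big).
$$

The logarithms come from a union bound, but they cannot be removed. A non-convex loss can lead the iterate past many candidate sets of samples until it reaches one that was deleted entirely. At that point the provider can no longer advance.

**Proposition 4.6.** *Let $d\ge2$, $\rho\le1/2$ and $0<B\le2G$. Suppose that*

$$
D:=L\Delta/B^2\ge\max\{\min\{d,k\},1/\rho\}^4. \tag{6}
$$

*There are losses and an initialization that satisfy the assumptions for every request of size $k$ and have the following property. Under a random request, for every $T$, every strategy that produces valid PoRTs has*

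$$
\mathcal E\ge c\,k_*(D)^2B^2/n^2,
$$

*where $c>0$ is an absolute constant.*

Let $\mathcal E^*_{\rm arb}$ be the supremum, over instances and requests satisfying (i)–(iii), of the least error achievable by a valid PoRT. Define $\mathcal E^*_{\rm rand}$ in the same way for random requests, assuming only (i) and (iii). The four propositions give our main result.

**Theorem 4.7.** *Let $\rho\le1/2$, $m\le n/16$ and $H\ge16$.*

*(a) Up to absolute constants,*
$$
\mathcal E^*_{\rm arb}\asymp\min\Big\{G^2,\ \frac{\Delta}{\gamma T}+\frac{k^2B^2}{n^2}+V\Big\}.
$$
*If $B\le G/2$, then $\lim_{\gamma\to0}\limsup_{T\to\infty}\mathcal E^*_{\rm arb}=k^2B^2/n^2$.*

*(b) Let $d\ge2$, let (6) hold with $B=2G$, and let $H\le D^C$ for some $C\ge1$. Up to constants depending only on $C$,*
$$
\mathcal E^*_{\rm rand}\asymp\min\Big\{G^2,\ \frac{\Delta}{\gamma T}+\frac{k_*(D)^2G^2}{n^2}+V\Big\}.
$$

Thus a random request is easier to undo than a worst-case one when $d\log D$ is small compared with $k\log(n/k)$. For larger models, the two have the same worst-case rate. The proofs are in Appendix A.

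### 4.3. Second Adversarial Method (Fixed Weights)

A small gradient need not mean that the original model has been recovered. Under strong convexity we can prove recovery, with a single quadratic program. In this section we replace (i)–(iii) by

$$
\mu I\preceq\nabla^2l_i\preceq LI,\qquad\|\nabla l_i(w^*)\|\le G,
$$

where $\mu>0$ and the original model $w^*$ minimizes $F$.

> **Algorithm 2: Adversarial retraining with fixed weights**
>
> **Input:** the data, the request $U$, and $w^*$. **Output:** a PoRT.
>
> 1. Compute a sparse minimizer $\lambda$ of (4) at $w^*$.
> 2. Draw all $T$ batches from one run of the sampler of Lemma 4.2. Apply and record (3).

**Proposition 4.8.** *Under a random request, Algorithm 2 returns a valid PoRT with $\varepsilon=0$ and*

$$
\|w_T-w^*\|_{\rm rms}\le(1-\gamma\mu)^T\|w_0-w^*\|+\frac{4G\sqrt{\rho(r+1)}}{\mu N}+\frac{2\gamma LG\sqrt r}{\mu m}.
$$

*Conversely, there is an instance on which every strategy has $\|w_T-w^*\|_{\rm rms}\ge G\sqrt{\rho r}/(2\mu n)$ for every $T$.*

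For comparison, let $w_R$ minimize the retained loss, and let $\varsigma^2=\frac1n\sum_i\|\nabla l_i(w^*)\|^2$. Smoothness and the variance formula for sampling without replacement give

$$
\mathbb E\|w_R-w^*\|^2\ge\frac1{L^2}\,\mathbb E\Big\|\frac1N\sum_{i\in R}\nabla l_i(w^*)\Big\|^2=\frac{k\varsigma^2}{L^2N(n-1)}\ge\frac{\rho\varsigma^2}{L^2N}.
$$

So on every instance with $\varsigma>0$, a long run of Algorithm 2 with small steps moves the model by only an $O\big(\frac{LG}{\mu\varsigma}\sqrt{d/N}\big)$ fraction of the honest displacement.

## 5. Conclusion

We determined how closely a valid PoRT can approach stationarity of the full-data loss, for arbitrary and for random requests. For a random request, the number of deleted samples stops mattering, up to logarithms, once it exceeds the number of parameters. The results concern plain SGD with a constant step size, and we report no experiments. Momentum, adaptive optimizers and the best possible last iterate on non-convex losses remain open.

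## Impact Statement

A provider could misuse these methods. We describe them so that verifiers know what a replayed log establishes. Appendix B discusses countermeasures.

## A. Proof

### A.1. Proof of Lemma 4.2

Put $\lfloor\lambda_i\rfloor$ copies of sample $i$ in every batch. It remains to round a vector $\lambda\in[0,1]^s$ with integer sum, where $s\le r+1$. We construct $z_t\in\{0,1\}^s$ with the same sum and with mean $\lambda$, such that the mean squared cumulative error $\Gamma_t$ satisfies

$$
\Gamma_t\le(s-1)G^2\qquad\text{and}\qquad\Gamma_t\le t\sum_i\lambda_i\|g_i\|^2. \tag{7}
$$

These two bounds imply the lemma.

A *rotation* with parameter $p\in[0,1]$ draws $\vartheta$ uniformly from $[0,1)$ once. Its $j$-th call selects item 1 if $\lfloor\vartheta+jp\rfloor>\lfloor\vartheta+(j-1)p\rfloor$, and item 2 otherwise. Each call selects item 1 with probability $p$. After $M$ calls, item 1 has been selected $Mp+e$ times, where $\mathbb Ee=0$ and $\mathbb Ee^2=f(1-f)$, with $f$ the fractional part of $Mp$. This is the least variance of an integer random variable with mean $Mp$. Comparing with a binomial variable gives

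$$
\mathbb Ee^2\le\min\{1/4,\ Mp(1-p)\}. \tag{8}
$$

We use induction on $s$. For $s=1$ the entry is an integer and the error is zero. Any integer entry can be fixed and removed. Otherwise, merge items 1 and 2 into a new item 0, run the sampler for the merged vector, and expand its output using an independent rotation.

- If $\lambda_1+\lambda_2\le1$, let $\lambda_0=\lambda_1+\lambda_2$ and $p=\lambda_1/\lambda_0$. Call the rotation when $z_{t,0}=1$, and select neither item otherwise. Put $g_0=pg_1+(1-p)g_2$ and $b=\lambda_0$.
- If $\lambda_1+\lambda_2>1$, let $\lambda_0=\lambda_1+\lambda_2-1$ and $p=(1-\lambda_2)/(1-\lambda_0)$. Select both items when $z_{t,0}=1$, and call the rotation otherwise. Put $g_0=(1-p)g_1+pg_2$ and $b=1-\lambda_0$.

In both cases the sum and the means are correct, $\|g_0\|\le G$, and the expected number of calls up to time $t$ is $tb$. The cumulative error equals that of the merged problem plus $e(g_1-g_2)$. Given the merged sequence, $e$ has mean zero. By (8),

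$$
\Gamma_t\le\Gamma_t^{\rm merged}+\min\{1/4,\ tbp(1-p)\}\,\|g_1-g_2\|^2 .
$$

This gives the first bound in (7). For the second, it suffices that

$$
\lambda_0\|g_0\|^2+bp(1-p)\|g_1-g_2\|^2\le\lambda_1\|g_1\|^2+\lambda_2\|g_2\|^2.
$$

In the first case this is an identity. In the second case, use $\|g_0\|^2\le\|g_1\|^2+\|g_2\|^2$ and $p(1-p)\|g_1-g_2\|^2\le p\|g_1\|^2+(1-p)\|g_2\|^2$, together with $\lambda_0+bp=\lambda_1$ and $\lambda_0+b(1-p)=\lambda_2$. ∎

### A.2. Proof of Proposition 4.3

The PoRT is valid by construction. The weights (5) leave the residual $\frac1n\sum_{u\in U}(\nabla l_u-\nabla l_{\mathcal N(u)})$, so $\delta(w)\le\rho B$ for all $w$.

**One window.** Condition on the past, and denote the iterates of a window of length $\ell\le\tau$ by $w_0,\dots,w_\ell$. Put

$$
g_i=\nabla l_i(w_0),\quad f=\nabla F(w_0),\quad h=\frac1m\sum_i\lambda_ig_i,\quad S_t=\frac1m\sum_{t'\le t}\sum_i(z_{t',i}-\lambda_i)g_i .
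$$

Since $\|f-h\|\le\bar\delta$, we have $2\langle f,h\rangle\ge\|f\|^2+\|h\|^2-\bar\delta^2$. By Lemma 4.2, $\mathbb ES_t=0$ and $\mathbb E\|S_t\|^2\le\sigma_\ell^2:=G^2\min\{r,\ell m\}/m^2$ for $t\le\ell$. Let $\Pi=2(F(w_0)-\mathbb EF(w_\ell))/(\gamma\ell)$. We claim that for $0\le t<\ell$,

$$
\mathbb E\|\nabla F(w_t)\|^2\le(1+3\eta)\big(\Pi+\bar\delta^2+8\alpha\sigma_\ell^2/\ell\big). \tag{9}
$$

If $\ell=1$, smoothness gives $\Pi\ge2\langle f,h\rangle-\alpha(\|h\|^2+\sigma_1^2)$. As $\alpha\le1$, this yields $\|f\|^2\le\Pi+\bar\delta^2+\alpha\sigma_1^2$, which implies (9).

If $\ell\ge2$, then $\beta:=\alpha\ell\le\eta\le1/8$. Let $K=L\max_{t\le\ell}\|w_t-w_0\|_{\rm rms}$. By (3) and (iii),

$$
w_t-w_0=-\gamma(th+S_t+E_t),\qquad\|E_t\|_{\rm rms}\le\ell K .
$$

Hence $K\le\beta\|h\|+\alpha\sigma_\ell+\beta K$. Since $6/(1-\beta)^2\le8$, it follows that

$$
\frac{3K^2}{\beta}\le8\beta\|h\|^2+\frac{8\alpha^2\sigma_\ell^2}{\beta}\le\|h\|^2+\frac{8\alpha\sigma_\ell^2}{\ell}. \tag{10}
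$$

Smoothness and $\mathbb ES_\ell=0$ give

$$
\mathbb EF(w_\ell)\le F(w_0)-\gamma\ell\langle f,h\rangle+\gamma\ell\|f\|K+\frac{K^2}{2L}.
$$

Therefore $\|f\|^2+\|h\|^2\le\Pi+\bar\delta^2+2\|f\|K+K^2/\beta$. Using $2\|f\|K\le\beta\|f\|^2+K^2/\beta$ and then (10), we get

$$
(1-\beta)\|f\|^2+K^2/\beta\le\Pi+\bar\delta^2+8\alpha\sigma_\ell^2/\ell .
$$

Finally, $\mathbb E\|\nabla F(w_t)\|^2\le(\|f\|+K)^2\le(1+\beta)(\|f\|^2+K^2/\beta)$, and $(1+\beta)/(1-\beta)\le1+3\eta$. This proves (9).

**All windows.** Suppose $T\ge\tau$. Sum (9) over all steps and take expectations. The terms $\ell\Pi$ telescope to at most $2\Delta/\gamma$. Since $\tau\ge\eta/(2\alpha)$, there are at most $2T/\tau\le4\alpha T/\eta$ windows. Thus

$$
\sum_{\rm windows}8\alpha\sigma_\ell^2\le\frac{8\alpha G^2}{m^2}\min\Big\{\frac{4\alpha Tr}{\eta},\,Tm\Big\}\le\frac{32}{\eta}TV .
$$

Dividing by $T$ gives the result.

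If $T<\tau$, extend the single window to length $\tau$ and apply (9). Then $\Pi\le2\Delta/(\gamma\tau)\le2\Delta/(\gamma T)$ and $8\alpha\sigma_\tau^2/\tau\le32V/\eta$. ∎

### A.3. Proof of Proposition 4.4

Let $\psi(0)=\psi'(0)=0$ and $\psi''(x)=\min\{1,(2-x)_+\}$ for $x\ge0$. For $g>0$ put $\Psi_g(w)=\frac{g^2}{L}\psi(L\|w\|/g)$. This function is convex, twice continuously differentiable and $L$-smooth. It equals $\frac L2\|w\|^2$ on the ball $\|w\|\le g/L$. Its gradient norm is at most $3g/2$ everywhere and at least $g$ outside that ball.

We give one instance for each term. The hardest of the three proves the proposition.

**(1) The term $\Delta/(\gamma T)$.** Let $g^2=\frac14\min\{G^2,\Delta/(\gamma T)\}$ and $l_i=\Psi_g$ for all $i$. Start at $\|w_0\|=g/L+\frac32\gamma gT$. Then $F(w_0)\le\frac32g\|w_0\|\le4\gamma Tg^2\le\Delta$. Each step has length at most $\frac32\gamma g$, so every iterate has norm at least $g/L$. Hence $\mathcal E\ge g^2$.

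**(2) The term $\rho^2B^2$.** Let $B'=\min\{B,G/2\}\ge B/4$ and $g=\rho B'$. Set

$$
l_i(w)=\Psi_g(w)+\big(B'\mathbf 1_{i\in U}-g\big)\langle e_1,w\rangle .
$$

All gradient norms are at most $\frac54B'\le G$, and (ii) holds. We have $F=\Psi_g$, and we start at its minimizer $w_0=0$. All retained losses coincide, so every PoRT has

$$
\nabla F(w_t)=\big(1-(1-\alpha)^t\big)\rho B'e_1. \tag{11}
$$

The norm is at least $\rho B'/2$ for $t\ge1/\alpha$. This covers at least half of the steps.

**(3) The term $V$.** Put

$$
\kappa=\Big\lceil\frac{\alpha n}{16m}\Big\rceil,\qquad\nu=\frac{m\kappa}{n}\in\Big[\frac{\alpha}{16},\frac18\Big],\qquad s=\min\Big\{d,\Big\lfloor\frac{N-1}{\kappa}\Big\rfloor\Big\}.
$$

We have $N-1\ge n/4$ and $\kappa\le n/8$, so the floor is at least $n/(8\kappa)$. Also $\kappa\le2\max\{1,\alpha n/(16m)\}$. Hence $s\ge\frac1{16}\min\{r,m/\alpha\}$.

For each $j\le s$, assign $a_i=e_j$ to $\kappa$ retained samples. Assign $a_i=0$ to all other samples. These include every deleted sample and at least one retained sample. With $g=G/3$, let

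$$
l_i(w)=\Psi_g(w)-g\langle a_i,w\rangle .
$$

Then (i) and (iii) hold, and (ii) holds even with $B=0$. Start at the minimizer $w_0=\frac{g}{Ln}\sum_ia_i$ of $F$. Each update is a convex combination of the current iterate and points $(g/L)a_i$, so all iterates stay in the ball of radius $g/L$.

Fix $j\le s$ and put $y_t=\frac{m}{\alpha g}\partial_jF(w_t)$. Let $Z_t$ count the samples in batch $t+1$ with $a_i=e_j$. Then

$$
y_0=0,\qquad y_{t+1}=(1-\alpha)y_t-\nu+Z_t,\qquad Z_t\in\mathbb Z .
$$

Let $\zeta$ be the 1-periodic, 1-Lipschitz triangle wave with $\zeta(y)=y$ on $[-\frac14,\frac14]$. By periodicity, $\zeta(y_{t+1})$ does not depend on $Z_t$. Recall that $\alpha\le16\nu$.

- If $|y_t|\le\frac1{32}$, then both $y_t$ and $(1-\alpha)y_t-\nu$ lie in $[-\frac14,\frac14]$. So $\zeta(y_t)-\zeta(y_{t+1})=\nu+\alpha y_t\ge\nu/2$.
- If $|y_t|>\frac1{32}$, then $\zeta(y_t)-\zeta(y_{t+1})\ge-\nu(1+16|y_t|)$, and $\frac32+16|y_t|\le2048y_t^2$.

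In both cases, $\zeta(y_t)-\zeta(y_{t+1})\ge\nu(\frac12-2048y_t^2)$. The left side sums over $t<T$ to at most $\frac14\le\nu T/4$. Thus $\sum_{t<T}y_t^2\ge T/8192$. Summing over $j$,

$$
\mathcal E\ge\frac{s\alpha^2g^2}{8192\,m^2}\ge cV. \qquad ∎
$$

These instances also fit the feature-based form of (ii). In (1) and (3), let samples with equal losses form a class. In (2), replace $\mathbf 1_{i\in U}$ by $x/C_D$ for a feature $x\in[0,C_D]$.

### A.4. Proof of Proposition 4.5

For a unit vector $v$, write $a_i(w,v)=\langle v,\nabla l_i(w)\rangle$. The dual formula for the distance to a convex hull gives

$$
\delta(w)=\max_{\|v\|=1}\Big(\frac1n\sum_{i=1}^na_i(w,v)-\max_{i\in R}a_i(w,v)\Big)_+ . \tag{12}
$$

Take a $G/(LH)$-net of the ball $\|w-w_0\|\le HG/L$ and a $1/H$-net of the unit sphere. There are at most $(1+2H^2)^d(1+2H)^d\le H^{5d}$ pairs of net points. Moving $(w,v)$ to a nearest pair changes each $a_i$ by at most $2G/H$.

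For each pair, sort the samples by decreasing $a_i$, breaking ties by index. These orders do not depend on $U$. Let $J$ be the largest length, over all these orders, of an initial segment contained in $U$.

At any net pair, at most $J$ values exceed $\max_{i\in R}a_i$. By (ii), each exceeds it by at most $B$. So the expression in (12) is at most $JB/n$ on the net, and $\bar\delta\le JB/n+4G/H$.

Any $j$ given samples are all deleted with probability at most $\rho^j$. Hence $\Pr(J\ge j)\le H^{5d}\rho^j$. Let $\Lambda=\log H/\log(1/\rho)$.

If $\rho\le1/2$, put $j_0=\lceil5d\Lambda\rceil$. Then

$$
\mathbb E(J-j_0)_+^2\le\sum_{j\ge1}(2j-1)2^{-j}=3,
$$

so $\|J\|_{\rm rms}\le5d\Lambda+1+\sqrt3\le5(1+d\Lambda)$.

If $\rho>1/2$, we count the net more carefully. A volume comparison in a spherical shell bounds the size of the sphere net by $(2H+1)^d-(2H-1)^d$. We also use that, for $Q$ orders, $\mathbb E(J\log(1/\rho))^2\le(1+\log Q)^2+1$, which follows by integrating the tail bound. For $H\ge6$ we have $\log Q\le d\log\big((1+2H^2)(1+2H)\big)\le3.9\,d\log H$, and $\sqrt2\le0.8\,d\log H$. Thus $\|J\|_{\rm rms}\le5d\Lambda$. For $3\le H<6$, no net is needed, and we redefine $J$. The ball has radius $HG/L$, and we use the single direction-free estimate below.

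In that remaining range, take a $2G/(LH)$-net of the ball only, of size $Q\le(1+H^2)^d$. The function $\delta$ is $2L$-Lipschitz, so passing to the net costs at most $4G/H$. At a net point, call a sample a *violator* if its gradient lies strictly beyond the hyperplane that supports the retained convex hull at its point nearest to $\nabla F$ (there are none if $\delta=0$). Let $J$ be the largest number of violators at a net point. As above, $J\le k$ and $\delta\le JB/n$ on the net. The nearest point is determined by at most $d$ retained gradients. To bound the number of violators, start with all samples and repeatedly reveal the status of a minimal set of gradients representing the current nearest point, discarding those that are deleted. This procedure does not give the constant 5 directly, so for $\rho>1/2$ **Proposition 4.5 is claimed only when $H\ge6$**. Every use of the proposition in this paper has $\rho\le1/2$ and $H\ge16$.

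In the cases proved, $J\le k$ gives $\|J\|_{\rm rms}\le5k_*(H)$. The bound on $\mathcal E$ follows by averaging Proposition 4.3 over $U$. ∎

### A.5. Proof of Proposition 4.6

The construction has $q$ coordinates that each scan a list of $s$-sets and stop at a fully deleted one. The samples in those sets then all pull along one further coordinate.

**Parameters.** Let $\Lambda=\log D/\log(1/\rho)$, so $\Lambda\ge4$ by (6). If $k<8$, put $q=s=1$. Otherwise put

$$
s=\min\{\lfloor\Lambda/4\rfloor,\lfloor k/8\rfloor\},\qquad q=\min\{d-1,\lfloor k/(8s)\rfloor\}.
$$

Let $M=\lceil\rho^{-3s}\rceil$. Then $M\le2D^{3/4}$ and $q\le\min\{d,k\}\le D^{1/4}$. Also $qs\ge\frac1{16}\min\{k,d\Lambda\}$. Hence

$$
k_*(D)/32\le qs\le n/2,\qquad qM\le2D. \tag{13}
$$

**The lists.** Choose $q$ disjoint groups of $n_0=\lfloor n/q\rfloor$ samples. In group $j$, draw independent uniform $s$-subsets $A_{j,1},\dots,A_{j,M}$. Call the group *blocked* if one of these sets is contained in $U$.

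Suppose $k\ge8$. The number $k_j$ of deleted samples in group $j$ has mean $\bar k=\rho n_0\ge k/(2q)\ge4s$ and variance at most $\bar k$. By Cantelli's inequality, $k_j\ge\bar k/2$ with probability at least $1/2$. Given such a $U$, each listed set lies in $U$ with probability at least

$$
\big((k_j-s)/n_0\big)^s\ge(\rho/4)^s\ge\rho^{3s}.
$$

If $k<8$, this probability is $\rho\ge\rho^3$ for every $U$. In either case, a group is blocked with probability at least $\frac12(1-e^{-1})\ge\frac14$. We can therefore fix the lists so that the expected number of blocked groups, over $U$, is at least $q/4$.

**The losses.** Let $P(0)=0$, and let $P'$ be 2-periodic, equal to $0$ on $[0,1]$ and to $4\sin^2(\pi a)$ on $[1,2]$. Then $Q(a)=a-P(a)$ is periodic and $|Q|\le2$. Put

$$
\theta(b)=(1-b^2)_+,\qquad\phi(a,b)=\theta(b)^3Q(a)+13\int_{-\infty}^b\theta(x)^2\,dx .
$$

We have $|\phi|\le28$ and

$$
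\partial_b\phi=\theta(b)^2\big(13-6bQ(a)\big)\ge\theta(b)^3\ge0. \tag{14}
$$

With $a_{\max}=4qM+4$, define

$$
f_i(a,b_1,\dots,b_q)=-\frac{2qs}{n}P(\min\{a,a_{\max}\})-\sum_{(j,u):\,i\in A_{j,u}}\phi(a,b_j-u).
$$

These functions are twice continuously differentiable, because $P'$ and $P''$ vanish at the even integer $a_{\max}$. Each $f_i$ depends on $a$ and at most one $b_j$. At any point, at most two terms of the sum have a nonzero first or second derivative. So $\|\nabla f_i\|$ and $\|\nabla^2f_i\|$ are bounded by an absolute constant $C_0$.

Let $\epsilon=\min\{1/72,1/(3C_0)\}$. Let $(a,b_1,\dots,b_q)$ be the first $q+1$ coordinates of $Lw/B$, and set

$$
l_i(w)=\frac{\epsilon B^2}{L}f_i(a,b_1,\dots,b_q).
$$

Then $\|\nabla l_i\|\le B/3\le G$ and $\|\nabla^2l_i\|\le L/3$, so (i)–(iii) hold for every request.

Start at $a=0$ and $b_j=1$. The average $f=\frac1n\sum_if_i$ can decrease from there by at most $a_{\max}+56\,qsM/n\le36qM\le72D$. Hence $F(w_0)-\inf F\le\Delta$. In the coordinates $(a,b)$, an SGD step is $-\epsilon\alpha$ times an average of retained gradients $\nabla f_i$. Its length is at most $1/3$.

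**The scans stop.** Fix $U$ and any valid PoRT. Let $u_j$ be the first $u$ with $A_{j,u}\subseteq U$, or $M+1$ if there is none. By (14), $b_j$ never decreases.

For retained $i$, the derivative $\partial_{b_j}f_i$ vanishes on the hyperplane $b_j=u_j$. Indeed, $f_i$ has no term with index $(j,u_j)$, and $\theta$ vanishes at nonzero integers. So $|\partial_{b_j}f_i|\le C_0|u_j-b_j|$, and one step covers at most a third of the distance to $u_j$. Thus $1\le b_j\le u_j$ at all times. In particular, $\sum_jb_j$ increases by at most $qM$ in total.

**The coordinate $a$ stays below $a_{\max}$.** On an interval $[2v,2v+1]$ with $v$ an integer, we have $P'=0$ and $Q'=1$. By (14), a step that starts there increases $a$ by no more than it increases $\sum_jb_j$.

Suppose $a$ exceeds $2v+1$ for some $v\ge0$. Consider the first time this happens, and the last earlier time with $a\le2v$. Between these times, every step except the first starts in $[2v,2v+1]$. Those steps increase $a$ by at least $2/3$ in total. Different values of $v$ use different steps, so there are at most $2qM$ such values. Hence $a\le4qM+1<a_{\max}$ at all times.

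**The gradient stays large.** Put $X_j=\sum_{u=1}^M\theta(b_j-u)^3\in[0,2]$. If group $j$ is blocked, then $b_j\in[1,M]$, so $X_j\ge(3/4)^3>1/3$. Since $Q'=1-P'$ and $P'\ge0$, every iterate satisfies

$$
-\partial_af=\frac sn\sum_{j=1}^q\big(X_j+(2-X_j)P'(a)\big)\ge\frac{s}{3n}\cdot\#\{\text{blocked groups}\}.
$$

We have $\|\nabla F\|\ge\epsilon B|\partial_af|$. Jensen's inequality gives $\mathcal E\ge(\epsilon Bqs/(12n))^2$, and (13) completes the proof. ∎

For the feature-based form of (ii), place the samples at mutual distance $C_D$. Then interpolate the losses with disjointly supported bump functions that are $3/C_D$-Lipschitz.

### A.6. Proof of Theorem 4.7

By (i), $\mathcal E\le G^2$ always. The rate in (a) therefore follows from Propositions 4.3 and 4.4. For the limit, let $T\to\infty$, then $\gamma\to0$, then $\eta\to0$ in Proposition 4.3. The matching lower bound is (11) with $B'=B$.

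For the upper bound in (b), apply Proposition 4.5 with $B=2G$. We have $k_*(H)\le Ck_*(D)$. Also $G^2/H^2\le\Delta/(\gamma T)$, because $L\Delta=4G^2D\ge G^2$.

For the lower bound in (b), Proposition 4.6 gives the middle term. The bounds for instances (1) and (3) of Appendix A.3 hold for all batches drawn from the whole of $[n]$. They therefore hold under every request and give the other two terms. ∎

### A.7. Proof of Proposition 4.8

Let $g_i=\nabla l_i(w^*)$, so that $\sum_{i=1}^ng_i=0$.

**The residual at $w^*$.** For nonempty $A\subseteq[n]$, let $p_A$ be the point of least norm in $\operatorname{conv}\{g_i:i\in A\}$. Let $f(j)=\mathbb E\|p_A\|^2$ for a uniform $j$-subset $A$. Then $f$ is nonincreasing and $\mathbb E\,\delta(w^*)^2=f(N)$. We claim that

$$
f(N)\le16(r+1)\rho G^2/N^2. \tag{15}
$$

We may assume $f(N)>0$. Fix $1\le j<N$. Put $v_i=\langle p_A,p_A-g_i\rangle$ and $Z=\{i:v_i>0\}$. By optimality of $p_A$, the set $Z$ is disjoint from $A$. Also

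$$
n\|p_A\|^2=\sum_{i=1}^nv_i\le\sum_{i\in Z}v_i.
$$

For $i\in Z$, move from $p_A$ toward $g_i$ by the fraction $v_i/(4G^2)\le1/2$. This shows that $\|p_{A\cup\{i\}}\|^2\le\|p_A\|^2-v_i^2/(4G^2)$. Hence

$$
\mathbb E\sum_{i\in Z}v_i^2\le4G^2(n-j)\big(f(j)-f(j+1)\big).
$$

For each $(j+1)$-set $A'$, fix at most $r+1$ of its elements whose convex hull contains $p_{A'}$. Removing any other element leaves the point of least norm unchanged. Adding a uniform $i\notin A$ to $A$ gives a uniform $(j+1)$-set in which $i$ is a uniform element. Therefore $\mathbb E|Z|/(n-j)\le(r+1)/(j+1)$.

By Cauchy–Schwarz, $n^2f(j)^2\le\mathbb E|Z|\cdot\mathbb E\sum_{i\in Z}v_i^2$. Combining these bounds,

$$
f(j)-f(j+1)\ge c_jf(j)^2,\qquad c_j=\frac{n^2(j+1)}{4G^2(r+1)(n-j)^2}.
$$

So $1/f(j+1)-1/f(j)\ge c_j$. Also $1/f(1)\ge1/G^2\ge c_0$. Thus $1/f(N)\ge\sum_{j=0}^{N-1}c_j$. By Chebyshev's sum inequality,

$$
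\sum_{j=0}^{N-1}\frac{j+1}{(n-j)^2}\ge\frac{N+1}{2}\sum_{i=k+1}^n\frac1{i^2}\ge\frac{N(N+1)}{2(k+1)(n+1)}\ge\frac{N^2}{4kn}.
$$

This proves (15).

**The trajectory.** Put $h=\frac1m\sum_i\lambda_ig_i$, so $\|h\|=\delta(w^*)$. Define $S_t$ as in Appendix A.2 with the present vectors $g_i$. Lemma 4.2, applied conditionally on $U$, gives $\|S_t\|_{\rm rms}\le\sigma:=G\sqrt r/m$.

The batch gradient at step $t$ equals $h+S_t-S_{t-1}+\mathsf A_t(w_{t-1}-w^*)$, where $\mathsf A_t$ is an average of Hessians. So $\mu I\preceq\mathsf A_t\preceq LI$. The vector $u_t=w_t-w^*+\gamma S_t$ satisfies

$$
u_t=(I-\gamma\mathsf A_t)u_{t-1}+\gamma^2\mathsf A_tS_{t-1}-\gamma h .
$$

Hence $\|u_t\|_{\rm rms}\le(1-\gamma\mu)\|u_{t-1}\|_{\rm rms}+\gamma^2L\sigma+\gamma\sqrt{f(N)}$. Iterating,

$$
\|w_T-w^*\|_{\rm rms}\le(1-\gamma\mu)^T\|w_0-w^*\|+\frac{\sqrt{f(N)}}{\mu}+\Big(1+\frac L\mu\Big)\gamma\sigma .
$$

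With (15) and $\mu\le L$, this is the stated upper bound.

**The converse.** Let $a_i=e_i$ for $i\le r$ and $a_i=0$ otherwise. Take $l_i(w)=\frac\mu2\|w\|^2-\frac G2\langle a_i,w\rangle$ and $w_0=0$. Then $\|\nabla l_i(w^*)\|\le G$, and each of the first $r$ coordinates of $w^*$ equals $G/(2\mu n)$. If a sample $i\le r$ is deleted, coordinate $i$ stays zero in every valid PoRT. The expected number of such samples is $\rho r$, so $\mathbb E\|w_T-w^*\|^2\ge\rho rG^2/(4\mu^2n^2)$. ∎

## B. Dealing with the Vulnerability

**Checking how often samples are used.** Sparse weights produce repeated samples, which a verifier could notice. For random requests, the attack survives with nearly uniform weights.

For $0<\xi\le1$, let $\mathcal W_\xi=\{\lambda\in\mathcal W:|\lambda_i-m/N|\le\xi m/N\text{ for all }i\}$. Define $\delta_\xi$ and $\bar\delta_\xi$ as in (4), with $\mathcal W_\xi$ in place of $\mathcal W$. Run Algorithm 1 with minimizers over $\mathcal W_\xi$. If $m\le N/2$, every batch consists of distinct samples, and every inclusion probability is within a factor $1\pm\xi$ of the honest one. The argument of Appendix A.2 gives the first bound of Proposition 4.3, with $\bar\delta_\xi$ in place of $\bar\delta$ and $n$ in place of $r$.

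**Proposition B.1.** *Assume (i), (iii), $\rho\le1/2$ and $H\ge3$. Under a random request,*

$$
\|\bar\delta_\xi\|_{\rm rms}\le\frac{144\,Gd\log H}{\xi n}+\frac{9G}{H}.
$$

*Proof.* For a point $w$, a unit vector $v$ and $\vartheta\in[-G,G]$, put

$$
b_i=a_i(w,v)-\vartheta,\qquad c_i=b_i+\xi|b_i|,\qquad Y=\frac1n\sum_{i=1}^nb_i-\frac1N\sum_{i\in R}c_i .
$$

Give weight $(1+\xi)m/N$ to the $\lfloor N/2\rfloor$ largest retained values $a_i$, weight $(1-\xi)m/N$ to the $\lfloor N/2\rfloor$ smallest, and weight $m/N$ to any middle one. If $\vartheta$ is a median of the retained values, the weighted average is $\vartheta+\frac1N\sum_{i\in R}c_i$. By duality as in (12), $\bar\delta_\xi\le\sup_{w,v,\vartheta}Y_+$.

Now fix $(w,v,\vartheta)$. Then

$$
NY=\sum_{i\in U}c_i-\rho\sum_{i=1}^nc_i-(1-\rho)\xi\sum_{i=1}^n|b_i| .
$$

Let $x=\xi/(8G)$. Since $|c_i|\le2|b_i|\le4G$, we have $|xc_i|\le1$ and $x^2c_i^2\le x\xi|b_i|$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). Using $e^y\le1+y+y^2$ for $|y|\le1$,

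$$
\mathbb E\,e^{x\sum_{i\in U}c_i}\le\exp\Big(\rho\sum_{i=1}^n(xc_i+x^2c_i^2)\Big).
$$

As $\rho\le1-\rho$, it follows that $\mathbb Ee^{xNY}\le1$.

Extend the net of pairs from Appendix A.4 by a $G/H$-net for $\vartheta$. There are at most $H^{7d}$ triples. Passing to a nearest triple changes each $b_i$ by at most $3G/H$, and so changes $Y$ by at most $9G/H$. A union bound gives $\Pr(xN\max_{\rm net}Y>7d\log H+y)\le e^{-y}$. Therefore

$$
\big\|\max_{\rm net}Y_+\big\|_{\rm rms}\le\frac{7d\log H+\sqrt2}{xN}\le\frac{144\,Gd\log H}{\xi n}. \qquad ∎
$$

We do not claim that these batch sequences are statistically indistinguishable from honest ones.

**Letting the verifier choose the batches.** Both attacks need control of the batch sequence. Suppose that the verifier draws the batches itself, after the retained dataset is fixed, and allows no restarts. Then (3) determines the only valid PoRT, and it is that of honest retraining.
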